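# Sharp bounds for sparse vector field learning with bases fixed in advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse vector field learning replaces the $N$ kernel basis functions of a regularized solution by $M\ll N$ of them. Ma et al. bounded the resulting excess regularized risk by $O(M^{-1/2})$, for the squared loss and for bases adapted to the solution. We prove that, for every kernel with $D$ outputs and diagonal bounded by $s_\Gamma^2$, one set of $M$ training inputs has relative excess risk at most $\frac{2+\ln D}{M+1}\cdot\frac{Ns_\Gamma^2}{\lambda}$. The same set serves all output vectors, all sample weights in $[0,1]$, all regularization parameters $\lambda$, and a class of losses containing the nonconvex loss of vector field consensus. The coefficient of $\ln D$ is optimal: the best possible factor in front of $Ns_\Gamma^2/\lambda$ is $(1+o(1))(1-D^{-1/M})$ as $D\to\infty$, uniformly in $M$. Earlier methods lose either a factor that grows with $M$ or $D$, or a large constant.

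**Keywords:** Vector field learning; Sparse approximation; Regularization; Reproducing kernel Hilbert space; Nyström method; Set cover

## 1. Introduction

Let $S=\{(x_n,y_n)\}_{n=1}^N$ be samples of a vector field, with positions in $\mathcal X\subseteq\mathbb R^P$ and vectors in $\mathbb R^D$. A standard way to recover the field is to minimize a regularized risk $\Phi$ over a reproducing kernel Hilbert space (RKHS) $\mathcal H$ with a matrix-valued kernel $\Gamma$ [1]. The minimizer $f^o$ has one basis function for each sample, so even the squared loss leads to a linear system of order $DN$. Sparse approximation keeps the basis functions at only $M$ centers and returns the minimizer $f^s$ over their span.

Ma, Zhao, Tian, Bai and Tu [2] built the SparseVFC algorithm on this idea. For the squared loss, and under a side condition on the residuals, their Proposition 1 states that

$$\Phi(f^s)-\Phi(f^o)\le (Ns_\Gamma^2+\lambda)\left(\frac{\alpha}{M}+2\|f^o\|_{\mathcal H}\sqrt{\frac{\alpha}{M}}\right).\tag{1}$$

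Here $s_\Gamma^2=\sup_x\|\Gamma(x,x)\|$, $\lambda$ is the regularization parameter, and $\alpha$ depends on a variation norm of $f^o$ (see Appendix A).

The argument for (1) chooses the centers to fit $f^o$. The algorithm, however, fixes its centers first and then solves a sequence of weighted problems whose weights depend on those centers. This calls for one set of centers that is good for all problems at once. A further difficulty is that each center carries $D$ scalar basis functions, which are taken or left together.

In this paper we show that some set of at most $M$ training inputs, depending only on the kernel and the positions, satisfies

$$\Phi(f^s)-\Phi(f^o)\le \frac{\min\{D,\,2+\ln D\}}{M+1}\cdot\frac{Ns_\Gamma^2}{\lambda}\,\Phi(f^o)\tag{2}$$

for all these problems, with no side condition. We also show that the coefficient of $\ln D$ cannot be reduced.

### 1.1. Related work

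Bounds of type (1) go back to Kůrková and Sanguineti [3]. For smooth objectives the rate $1/M$ is well known [4,5], and it was recently obtained in expectation for randomly sampled representers [6]. These results concern one fixed objective.

Guarantees for all outputs are usually derived from the spectral norm error of the Nyström approximation (see, e.g., [7]). Three methods control this error.

- Random sampling [8–10], treated for vector-valued kernels in [11], pays a logarithm that grows with $M$.
- The barrier method of Batson, Spielman and Srivastava [12,13] and interlacing polynomials [14] avoid this logarithm for scalar kernels. Applied to the $DN$ scalar columns, the barrier method pays a factor $D$.
- The strongest tool we know is Kathuria's higher-rank Kadison–Singer theorem [15] (see also [16]). It states that positive semidefinite matrices of rank at most $r$ and norm at most $\varepsilon$ that sum to the identity have a signed sum of norm at most $10^4\sqrt{\varepsilon\log(2r)}$. Repeated halving of the sample then gives the order $\ln(2D)/M$.

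We therefore regard the *order* of (2) as known. The signing bound is nontrivial only for $\varepsilon\log(2r)<10^{-8}$, and it does not identify the leading term. Table 1 lists what each method gives in our setting.

**Table 1.** Relative excess risk over all outputs, in units of $Ns_\Gamma^2/\lambda$.

| Method | Bound |
|---|---|
| Uniform sampling | $O(\ln(2DM)/M)$ |
| Barrier method on scalar columns | $O(D/M)$ |
| Higher-rank signing and halving | $O(\ln(2D)/M)$, large constant |
| Theorem 1 | $(2+\ln D)/(M+1)$ |
| Best possible as $D\to\infty$ (Theorem 2) | $(1+o(1))(1-D^{-1/M})$ |

When the operators attached to the centers are commuting projections, selecting centers is a set cover problem. There the factor $1+\ln D$ is the theorem of Stein [17] and Lovász [18]. Proposition 1 below extends this factor, with 2 in place of 1, to noncommuting operators. The operator covering theorem of Ahlswede and Winter [19] has the logarithm of the ambient dimension instead.

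Our proof borrows the moving barrier from [12], and the quantity $\|B^{1/2}YB^{1/2}\|$ of Lemma 3 also appears as a cost in [16]. The plan of covering most directions by averaging and then treating the remainder is familiar from hypergraph transversals [20]. The set systems in our lower bounds are also of classical types [20,21]. The new ingredient is a barrier with an exponential weight, which joins the two stages without loss in the leading term.

Our contributions are as follows: (i) a selection theorem for positive operators with factor $2+\ln\Delta$, where $\Delta$ is a ratio of traces to norms; (ii) the bound (2), with a version adapted to the spectrum of the kernel; (iii) the asymptotically exact minimax error for all $M$; (iv) a guarantee for SparseVFC, with a selection step whose cost does not depend on $N$.

Section 2 proves the upper bounds and Section 3 proves their optimality. Section 4 treats robust learning, and Section 5 concludes. Appendix A sharpens (1) in its original setting.

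## 2. Sparse approximation with bases fixed in advance

We first reduce the excess risk to an operator norm. We then select centers that make this norm small and deduce the bounds.

### 2.1. Vector-valued reproducing kernel Hilbert spaces

Assume $0<s_\Gamma<\infty$. Define $\Gamma_x:\mathbb R^D\to\mathcal H$ by $\Gamma_xv=\Gamma(\cdot,x)v$. The reproducing property says that $\Gamma_x^*f=f(x)$ and $\Gamma_x^*\Gamma_x=\Gamma(x,x)$. Put

$$T_n=\Gamma_{x_n}\Gamma_{x_n}^*,\qquad T=\sum_{n=1}^NT_n .$$

Then $\langle f,T_nf\rangle=\|f(x_n)\|^2$, and $T_n$ has the same norm and trace as $\Gamma(x_n,x_n)$.

For a finite set $Z\subseteq\mathcal X$, let $\mathcal H_Z$ be the span of the ranges of $\Gamma_z$, $z\in Z$, and let $P_Z$ be the orthogonal projection onto it. Its orthogonal complement consists of the fields that vanish on $Z$. We write $X$ for the set of training inputs.

**Definition 1.** The *residual* of $Z$ is

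$$\mu(Z)=\sup\{\langle g,Tg\rangle:\ \|g\|_{\mathcal H}\le1,\ g|_Z=0\}.$$

This is the spectral norm error of the Nyström approximation with centers $Z$. If $Z\subseteq X$, the supremum may be restricted to the finite-dimensional space $\mathcal H_X$, because $P_X$ preserves values on $X$.

### 2.2. Vector-valued Tikhonov regularization

For $\lambda>0$ and continuous losses $V_n:\mathbb R^D\to[0,\infty)$, let

$$\Phi(f)=\sum_{n=1}^NV_n(f(x_n))+\lambda\|f\|_{\mathcal H}^2 .$$

Let $f^o$ and $f^s$ be minimizers over $\mathcal H$ and $\mathcal H_Z$. They exist because $\Phi(P_Xf)\le\Phi(f)$ and $\Phi$ is continuous and coercive.

We call $\Phi$ *admissible* if every $\sqrt{V_n}$ is 1-Lipschitz. An example is $V_n(u)=p_n\|y_n-u\|^2$, with arbitrary $y_n$ and $0\le p_n\le1$. Convexity is not required.

**Lemma 1.** *If $\Phi$ is admissible, then $\Phi(P_Zf)\le(1+\mu(Z)/\lambda)\,\Phi(f)$ for all $f\in\mathcal H$.*

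**Proof.** Put $g=f-P_Zf$, $\mu=\mu(Z)$ and $R(f)=\sum_nV_n(f(x_n))$. Minkowski's inequality gives $\sqrt{R(P_Zf)}\le\sqrt{R(f)}+\sqrt\mu\,\|g\|_{\mathcal H}$. By the Cauchy–Schwarz inequality,

$$R(P_Zf)\le(1+\mu/\lambda)\big(R(f)+\lambda\|g\|_{\mathcal H}^2\big).$$

Add $\lambda\|P_Zf\|_{\mathcal H}^2$ and use $\|f\|_{\mathcal H}^2=\|P_Zf\|_{\mathcal H}^2+\|g\|_{\mathcal H}^2$. □

If the $V_n$ themselves are 1-Lipschitz, as the absolute and $\epsilon$-insensitive losses are, the same decomposition gives

$$\Phi(P_Zf)-\Phi(f)\le\sqrt{N\mu}\,\|g\|_{\mathcal H}-\lambda\|g\|_{\mathcal H}^2\le \frac{N\mu}{4\lambda}.$$

In both cases it remains to make $\mu(Z)$ small.

### 2.3. Selection of the basis functions

Set $\ell(1)=1$. For $\Delta>1$, define $\ell(\Delta)\in(1,\Delta)$ by

$$\int_1^{\ell(\Delta)}\frac{1-1/y}{\ln(\Delta/y)}\,dy=1.\tag{3}$$

The integrand is positive on $(1,\Delta)$ and its integral diverges at $\Delta$, so $\ell(\Delta)$ is well defined. The integrand decreases with $\Delta$, so $\ell$ is nondecreasing.

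**Lemma 2.** *We have $\ell(\Delta)\le\min\{\Delta,2+\ln\Delta\}$. Also $\ell(2)\le1.9$ and $\ell(3)\le2.4$.*

**Proof.** For $1<u<\Delta$, put

$$a=\int_1^u(1-1/y)\,dy=u-1-\ln u,\qquad b=\int_1^u(1-1/y)\ln y\,dy=u\ln u-u+1-\tfrac12\ln^2u .$$

By the Cauchy–Schwarz inequality, the integral in (3) taken up to $u$ is at least $a^2/(a\ln\Delta-b)$. Hence $\ell(\Delta)\le u$ whenever $a^2-a\ln\Delta+b\ge0$.

If $2+\ln\Delta<\Delta$, take $u=2+\ln\Delta$. Then $a-\ln\Delta=1-\ln u$, and expanding gives $a^2-a\ln\Delta+b=\frac12\ln^2u\ge0$. Otherwise $\ell(\Delta)\le\Delta$ suffices. Finally, $u=1.9$ gives $a+b/a>0.697>\ln2$, and $u=2.4$ gives $a+b/a>1.13>\ln3$. □

For the rest of this subsection, $B_1,\dots,B_N$ are self-adjoint operators on a finite-dimensional real inner product space $\mathcal V$, with $0\preceq B_n\preceq I$. Let $\pi$ be a probability vector, and let

$$A=\sum_n\pi_nB_n,\qquad \Delta\ge\max\{1,\operatorname{tr}A\}.$$

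The *compression* of an operator to a subspace is its restriction followed by orthogonal projection onto that subspace. For an index set $J$, let $A_J$ be the compression of $A$ to $\mathcal V_J=\bigcap_{n\in J}\ker B_n$, with $\mathcal V_\emptyset=\mathcal V$. We write $J+n$ for $J\cup\{n\}$. Since $B_n\succeq0$, the compression of $B_n$ to $\mathcal V_J$ has kernel $\mathcal V_{J+n}$.

**Proposition 1.** *For every integer $M\ge1$,*

$$\min_{|J|\le M}\|A_J\|\le\min\left\{\frac{\ell(\Delta)}{M+1},\ \ 1-\big(\Delta(M+1)\big)^{-1/M}\right\}.\tag{4}$$

The first bound is the main one. The proof uses three lemmas, the first of which measures the effect of one index.

**Lemma 3.** *Let $0\preceq C\preceq I$ and $B\succeq0$ act on a finite-dimensional space, and let $C'$ be the compression of $C$ to $\ker B$. Let $t\ge0$ satisfy $t\|C\|<1$, put $Y=(I-tC)^{-1}$, and let $F:[0,1]\to[0,\infty)$ be convex. Then*

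$$\kappa:=\operatorname{tr}[F(C)Y]-\operatorname{tr}[F(C')(I-tC')^{-1}]$$

*satisfies $\kappa\ge0$ and $\kappa\,\|B^{1/2}YB^{1/2}\|\ge\operatorname{tr}[BF(C)Y^2]$.*

**Proof.** Let $(v_j)$ be an orthonormal eigenbasis of $C'$, with eigenvalues $\xi_j=\langle v_j,Cv_j\rangle$. Since $\langle v_i,Y^{-1}v_j\rangle=(1-t\xi_j)\delta_{ij}$, the vectors

$$z_j=(1-t\xi_j)^{-1/2}\,Y^{-1/2}v_j$$

are orthonormal. They span the kernel of $Q=Y^{1/2}BY^{1/2}$. Jensen's inequality for the spectral measure of $C$ at $v_j$ gives

$$\frac{F(\xi_j)}{1-t\xi_j}\le\frac{\langle v_j,F(C)v_j\rangle}{1-t\xi_j}=\langle z_j,F(C)Yz_j\rangle .$$

Let $\Pi$ be the orthogonal projection onto the range of $Q$. Summing over $j$ gives $\kappa\ge\operatorname{tr}[\Pi F(C)Y]$, which is nonnegative because $F(C)Y\succeq0$. Since $\|Q\|\Pi\succeq Q$,

$$\kappa\|Q\|\ge\operatorname{tr}[QF(C)Y]=\operatorname{tr}[BF(C)Y^2].$$

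Finally, $\|Q\|=\|B^{1/2}YB^{1/2}\|$. □

The first stage of the selection uses only the case $t=0$.

**Lemma 4.** *(i) For every $\beta\ge0$ there is a set $J$ with $|J|\le\lceil\beta\rceil$ and $\operatorname{tr}[A_Je^{\beta A_J}]\le\Delta$.*

*(ii) If $J$ consists of $M$ independent draws from $\pi$, then $\Pr(\|A_J\|\ge\theta)\le\Delta(1-\theta)^M/\theta$ for $0<\theta\le1$.*

**Proof.** Apply Lemma 3 on $\mathcal V_J$ with $t=0$, use $\|B_n\|\le1$, and average over $n$. This gives

$$\sum_n\pi_n\operatorname{tr}F(A_{J+n})\le\operatorname{tr}[(I-A_J)F(A_J)].\tag{5}$$

Suppose that the functions $F_j$ are nonnegative and convex on $[0,1]$, with $F_0(\xi)=\xi$ and $(1-\xi)F_j(\xi)\le F_{j-1}(\xi)$. By (5), after $j$ independent draws we have $\mathbb E\operatorname{tr}F_j(A_J)\le\Delta$. The same bound holds without the expectation if each step picks a minimizing index.

For (i), take $F_j(\xi)=\xi e^{j\xi}$ and stop at $j=\lceil\beta\rceil$. For (ii), take $F_j(\xi)=\xi(1-\eta\xi)^{-j}$ with $0<\eta<1$, apply Markov's inequality, and let $\eta\to1$. □

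The second stage keeps the exponential weight and moves a barrier down onto the spectrum. Fix $\beta\ge0$ and define

$$\Psi(J,t)=\operatorname{tr}\big[A_Je^{\beta A_J}(I-tA_J)^{-1}\big].$$

Call the pair $(J,t)$ *feasible* if $t\ge0$, $t\|A_J\|<1$ and $\Psi(J,t)\le\Delta$. For $t>0$, put

$$h_t(y)=y\exp\big(\beta(1-1/y)/t\big)\quad(y>0),\qquad h_t(0)=0 .$$

This function is continuous and strictly increasing on $[0,\infty)$. It is convex, because $h_t''(y)=(\beta/t)^2y^{-4}h_t(y)$. It also satisfies $h_t(1)=1$ and $h_t(uy)\ge u\,h_t(y)$ for $u\ge1$. Let $\rho(t)\ge1$ be the solution of $h_t(\rho(t))=\Delta$.

**Lemma 5.** *Suppose that $(J,t)$ is feasible, $t'>t$, and $(t'-t)\rho(t')<1$. Then $t'\|A_J\|<1$, and $(J+n,t')$ is feasible for some $n$.*

**Proof.** Work on $\mathcal V_J$, and write $B_n$ also for its compression to this space. Put $C=A_J$, $\delta=t'-t$, $\rho=\rho(t')$, $h=h_{t'}$ and $F(\xi)=\xi e^{\beta\xi}$.

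*Step 1: the barrier stays above the spectrum.* Suppose that $\xi=\|C\|$ satisfies $t'\xi\ge1$. Then $0<1-t\xi\le\delta\xi$ and $e^{\beta\xi}\ge e^{\beta/t'}\ge\Delta/\rho$. Hence

$$\Psi(J,t)\ge\frac{\xi e^{\beta\xi}}{1-t\xi}\ge\frac{\Delta}{\delta\rho}>\Delta,$$

a contradiction. Thus $t'\|C\|<1$, and so $t'\|A_{J+n}\|<1$ for every $n$.

*Step 2: the cost of moving the barrier.* Put $Y_0=(I-tC)^{-1}$ and $Y=(I-t'C)^{-1}$, so that $Y=Y_0+\delta CY_0Y$. With $\psi=\Psi(J,t)$, $\psi'=\Psi(J,t')$ and $\omega=\operatorname{tr}[F(C)Y_0CY]\ge0$, we have $\psi'=\psi+\delta\omega$.

Let $\kappa_n=\psi'-\Psi(J+n,t')$, which is nonnegative by Lemma 3. If $\psi'\le\Delta$, any $n$ will do. So assume $\psi'>\Delta$. Then $C\ne0$ and $\psi>0$. The Cauchy–Schwarz inequality in an eigenbasis of $C$ gives $\omega^2\le\psi\operatorname{tr}[F(C)Y_0(CY)^2]$. Therefore

$$\operatorname{tr}[CF(C)Y^2]=\omega+\delta\operatorname{tr}[F(C)Y_0(CY)^2]\ge\omega+\frac{\delta\omega^2}{\psi}=\frac{\omega\psi'}{\psi}\ge\frac{\omega\psi'}{\Delta}.\tag{6}$$

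*Step 3: the average size of an index.* Put $r_n=\|B_n^{1/2}YB_n^{1/2}\|$. Let $v$ be a unit eigenvector for this eigenvalue, and let $u=B_n^{1/2}v$. Then $\|u\|\le1$ and $r_n=\langle u,Yu\rangle$. Since $h$ is convex and $h(0)=0$, Jensen's inequality gives

$$h(r_n)\le\langle u,h(Y)u\rangle\le\operatorname{tr}[B_nh(Y)].$$

Because $I-Y^{-1}=t'C$, we have $h(Y)=e^{\beta C}Y$. A second use of Jensen's inequality gives

$$h\Big(\sum_n\pi_nr_n\Big)\le\operatorname{tr}[Ce^{\beta C}Y]=\psi'=\frac{\psi'}{\Delta}h(\rho)\le h\Big(\frac{\rho\psi'}{\Delta}\Big).$$

Hence

$$\sum_n\pi_nr_n\le\rho\psi'/\Delta.\tag{7}$$

*Step 4: the choice of the index.* Let $\kappa=\max_n\kappa_n$. By (7), Lemma 3 and (6),

$$\kappa\,\frac{\rho\psi'}{\Delta}\ge\sum_n\pi_n\kappa_nr_n\ge\operatorname{tr}[CF(C)Y^2]\ge\frac{\omega\psi'}{\Delta}.$$

Thus $\kappa\ge\omega/\rho\ge\delta\omega$. A maximizing index satisfies $\Psi(J+n,t')\le\psi'-\delta\omega=\psi\le\Delta$. □

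**Proof of Proposition 1.** Write $\ell=\ell(\Delta)$. We first show that for every $\tau>0$ there is a set $J$ with

$$\|A_J\|<1/\tau,\qquad |J|\le\ell\tau+\ln\ell+2.\tag{8}$$

If $\Delta>1$, choose

$$\beta=\tau\,\frac{\ln(\Delta/\ell)}{1-1/\ell}.\tag{9}$$

With the convention $\rho(0)=1$, the function $\rho$ is the inverse of the continuous increasing bijection

$$t(y)=\beta\,\frac{1-1/y}{\ln(\Delta/y)}$$

from $[1,\Delta)$ to $[0,\infty)$. In particular $\rho(\tau)=\ell$. Integration by parts and (3) give

$$\int_0^\tau\rho(t)\,dt=\ell\tau-\int_1^\ell t(y)\,dy=\ell\tau-\beta .$$

If $\Delta=1$, the same identity holds with $\beta=0$ and $\rho\equiv1$.

The function $\Theta(t)=\int_0^t\rho+\ln\rho(t)$ is continuous and strictly increasing, with $\Theta(0)=0$ and $\Theta(\tau)=\ell\tau-\beta+\ln\ell$. Put

$$m=\lfloor\Theta(\tau)\rfloor+1,\qquad t_j=\Theta^{-1}\big(j\Theta(\tau)/m\big)\quad(0\le j\le m).\tag{10}$$

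For consecutive points $t<t'$ of this grid, let $u=\ln(\rho(t')/\rho(t))$. Since $\rho$ is nondecreasing, $(t'-t)\rho(t)+u\le\Theta(t')-\Theta(t)<1$. Therefore

$$(t'-t)\rho(t')<(1-u)e^u\le1 .$$

Lemma 4(i) supplies a feasible pair $(J,0)$ with $|J|\le\beta+1$. After $m$ applications of Lemma 5 we reach a feasible pair $(J,\tau)$ with $|J|\le\beta+1+\Theta(\tau)+1$. This proves (8).

Next we remove the additive term in (8). Take $q$ orthogonal copies of $\mathcal V$. Let $B_{n,i}$ act as $B_n$ on copy $i$ and as zero on the others, and give it weight $\pi_n/q$. The average operator is $\bigoplus_iA/q$, whose trace is still at most $\Delta$. A selection consists of sets $J_1,\dots,J_q$, and the corresponding compression is $\bigoplus_iA_{J_i}/q$. For $\theta>0$, apply (8) with $\tau=q/\theta$. Then

$$\|A_{J_i}\|<\theta\ \text{ for all } i,\qquad \min_i|J_i|\le\frac{\ell}{\theta}+\frac{\ln\ell+2}{q}.\tag{11}$$

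If $\theta>\ell/(M+1)$ and $q$ is large, some $J_i$ has at most $M$ elements. There are finitely many index sets, so letting $\theta$ decrease to $\ell/(M+1)$ proves the first bound in (4).

For the second bound, let $\theta=1-(\Delta(M+1))^{-1/M}$. Bernoulli's inequality gives $(1-\frac1{M+1})^M\ge\frac1{M+1}$, so $\theta\ge1/(M+1)$. Hence $\Delta(1-\theta)^M/\theta\le1$. By Lemma 4(ii), $\Pr(\|A_J\|\ge\theta')<1$ for every $\theta'\in(\theta,1]$, and the bound follows. □

### 2.4. Bounds of the sparse approximation

If all the matrices $\Gamma(x_n,x_n)$ vanish, then $f^o=0$ and there is nothing to approximate. Otherwise put

$$w=\sum_n\|\Gamma(x_n,x_n)\|\le Ns_\Gamma^2,\qquad \Delta_\Gamma=\frac1w\sum_n\operatorname{tr}\Gamma(x_n,x_n)\in[1,D].$$

Let $K$ be the $DN\times DN$ Gram matrix, and let $\Lambda_n$ be the $n$-th diagonal $D\times D$ block of $K(K+\lambda I)^{-1}$. Put

$$w_\lambda=\sum_n\|\Lambda_n\|,\qquad d_\lambda=\sum_n\operatorname{tr}\Lambda_n,\qquad m_\lambda=w_\lambda\,\ell(d_\lambda/w_\lambda).$$

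Here $d_\lambda$ is the usual effective dimension. Lemma 2 gives $m_\lambda\le\min\{d_\lambda,(2+\ln D)w_\lambda\}$.

**Theorem 1.** *Fix the kernel, the inputs $x_1,\dots,x_N$, and $M\ge1$.*

*(i) There is a set $Z\subseteq X$ with $|Z|\le M$ and $\mu(Z)\le w\,\ell(\Delta_\Gamma)/(M+1)$. For every $\lambda>0$ and every admissible $\Phi$, this set satisfies*

$$\Phi(f^s)-\Phi(f^o)\le\frac{w\,\ell(\Delta_\Gamma)}{\lambda(M+1)}\,\Phi(f^o).\tag{12}$$

*In particular, (2) holds.*

*(ii) Fix $\lambda>0$ as well, and suppose that $M+1>m_\lambda$. There is a set $Z\subseteq X$ with $|Z|\le M$ such that every admissible $\Phi$ with this $\lambda$ satisfies*

$$\Phi(f^s)-\Phi(f^o)\le\frac{m_\lambda}{M+1-m_\lambda}\,\Phi(f^o).$$

**Proof.** Discard the indices with $T_n=0$, and work on $\mathcal V=\mathcal H_X$.

(i) Take $B_n=T_n/\|T_n\|$ and $\pi_n=\|T_n\|/w$. Then $A=T/w$ and $\operatorname{tr}A=\Delta_\Gamma$. For $Z=\{x_n:n\in J\}$, the space $\mathcal V_J$ consists of the fields in $\mathcal H_X$ that vanish on $Z$. Hence $\mu(Z)=w\|A_J\|$. Apply Proposition 1, then Lemma 1 with $f=f^o$. Lemma 2 gives (2).

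(ii) Put $\tilde T_n=(T+\lambda)^{-1/2}T_n(T+\lambda)^{-1/2}$. This operator has the same nonzero eigenvalues as $\Gamma_{x_n}^*(T+\lambda)^{-1}\Gamma_{x_n}=\Lambda_n$. Apply Proposition 1 with $B_n=\tilde T_n/\|\tilde T_n\|$, $\pi_n=\|\tilde T_n\|/w_\lambda$ and $\Delta=d_\lambda/w_\lambda$.

If $g\in\mathcal H_X$ vanishes on the selected inputs, then $(T+\lambda)^{1/2}g\in\mathcal V_J$. Therefore

$$\langle g,Tg\rangle\le\frac{m_\lambda}{M+1}\langle g,(T+\lambda)g\rangle .$$

Rearranging gives $\mu(Z)\le\lambda m_\lambda/(M+1-m_\lambda)$, and Lemma 1 applies. □

Thus a relative accuracy $\epsilon$ for all outputs is reached with at most

$$\min\left\{\frac{\ell(D)\,Ns_\Gamma^2}{\lambda\epsilon},\ \ m_\lambda\Big(1+\frac1\epsilon\Big)\right\}$$

centers, rounded up to an integer.

For a decomposable kernel $\Gamma=kW$, with $k$ scalar and $W\succeq0$ constant, the residual is $\|W\|$ times that of $k$. One may then select centers for $k$ and replace $\ell(D)$ by 1. This covers the kernel used for mismatch removal in [2]. For arbitrary kernels with two or three outputs, Lemma 2 gives the factors 1.9 and 2.4.

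## 3. Optimality of the bounds

In this section the loss is $\|y_n-u\|^2$, and centers may lie anywhere in $\mathcal X$. Define the minimax error

$$\mathcal E(D,M)=\sup_{\Gamma,\,N,\,X,\,\lambda}\ \inf_{|Z|\le M}\ \sup_{(y_n)\ne0}\ \frac{\lambda}{Ns_\Gamma^2}\cdot\frac{\Phi(f^s)-\Phi(f^o)}{\Phi(f^o)} .$$

### 3.1. Kernels induced by set systems

**Lemma 6.** *Let $E_1,\dots,E_D$ be subsets of $\{1,\dots,\nu\}$, not necessarily distinct, each of size $d\ge1$. Suppose that every set of at most $k$ points is disjoint from some $E_j$. If $q$ is a positive integer and $M<q(k+1)$, then $\mathcal E(D,M)\ge d/(q\nu)$.*

**Proof.** Choose $N=q\nu$ distinct inputs $x_{i,a}\in\mathbb R^P$, for $i\le q$ and $a\le\nu$. Choose smooth functions $b_{i,a}:\mathbb R^P\to[0,1]$ with disjoint supports and $b_{i,a}(x_{i,a})=1$. With $e_j$ the standard basis of $\mathbb R^D$, put

$$\phi_{i,j}(x)=e_j\sum_{a\in E_j}b_{i,a}(x),\qquad \Gamma(x,x')=\sum_{i,j}\phi_{i,j}(x)\phi_{i,j}(x')^{\mathrm T}.$$

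The fields $\phi_{i,j}$ are nonzero and pairwise orthogonal at every point. They are therefore linearly independent and form an orthonormal basis of $\mathcal H$. Also $s_\Gamma=1$.

Let $|Z|\le M$. For some $i$, the set $Z$ meets at most $k$ of the supports of $b_{i,1},\dots,b_{i,\nu}$. Hence some $\phi=\phi_{i,j}$ vanishes on $Z$. Take the values of $\phi$ at the inputs as the outputs.

Every $f\in\mathcal H_Z$ is orthogonal to $\phi$ in $\mathcal H$, so it is a combination of the other basis fields. It is thus orthogonal to $\phi$ at every point, and $\Phi(f^s)\ge d$. On the other hand,

$$\Phi(f^o)\le\Phi\Big(\frac{d}{d+\lambda}\phi\Big)=\frac{d\lambda}{d+\lambda}.$$

The relative excess risk is at least $d/\lambda$, which proves the claim. □

### 3.2. The minimax error

**Theorem 2.** *(i) For all $D,M\ge1$, with $k=\lfloor\log_2(D+1)\rfloor$,*

$$\frac{2^{k-1}}{2^k-1}\cdot\frac{k}{M+k}\le\mathcal E(D,M)\le\min\left\{1,\frac{\ell(D)}{M+1}\right\}.$$

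*In particular, $\mathcal E(1,M)=1/(M+1)$.*

*(ii) As $D\to\infty$, uniformly in $M\ge1$,*

$$\mathcal E(D,M)=\left(1+O\Big(\frac{\ln\ln D}{\ln D}\Big)\right)\big(1-D^{-1/M}\big).\tag{13}$$

*The lower bounds hold already for smooth diagonal kernels and any fixed $\lambda$.*

**Proof.** The proof of Theorem 1(i) shows that $\mathcal E(D,M)$ is at most the right side of (4) with $\Delta=D$. This gives the upper bound in (i).

For the lower bound in (i), take the $\nu=2^k-1$ nonzero vectors of $\mathbb F_2^k$ as points. For each nonzero $u$, take the set $\{a:a\cdot u=1\}$, which has $2^{k-1}$ elements. There are at most $D$ such sets, and we repeat one if necessary. Any $k-1$ points are orthogonal to some nonzero $u$, so they miss one of the sets. Apply Lemma 6 with $k-1$ in place of $k$ and with $q=\lfloor M/k\rfloor+1\le(M+k)/k$.

For (ii), put $L=\ln D$. We use the inequalities $x/(1+x)\le1-e^{-x}\le x$ and the fact that $(1-e^{-x})/x$ decreases on $(0,\infty)$.

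*Upper bound.* If $M\le L^2$, the second bound in (4) gives

$$\mathcal E(D,M)\le1-e^{-(L+\ln(M+1))/M}\le\Big(1+\frac{\ln(L^2+1)}{L}\Big)(1-e^{-L/M}).$$

If $M>L^2$, the first bound gives

$$\mathcal E(D,M)\le\frac{L+2}{M+1}\le\Big(1+\frac2L\Big)\Big(1+\frac1L\Big)\frac{L}{M+L},$$

and $L/(M+L)\le1-e^{-L/M}$.

*Lower bound.* Let $r$ be the largest integer with $2r^4e^r\le D$. For large $D$ we have $3\le r\le L$ and $r=L-O(\ln L)$. Given an integer $1\le k\le r^3$, set

$$p=1-e^{-r/k},\qquad d=r(r+1),\qquad \nu=k+\lceil d/p\rceil .$$

Since $1/p\le1+k/r\le1+r^2$, we have $\nu\le r^3+1+r(r+1)(1+r^2)\le2r^4$.

Choose $E_1,\dots,E_D$ independently and uniformly among the $d$-subsets of $\{1,\dots,\nu\}$. Each misses a given $k$-set with probability

$$\prod_{i=0}^{k-1}\Big(1-\frac{d}{\nu-i}\Big)\ge(1-p)^k=e^{-r}.$$

So the probability that some $k$-set meets all of them is at most $2^\nu\exp(-De^{-r})\le(2/e)^\nu<1$. A system as in Lemma 6 therefore exists. Since $p(k+1)\le r+1$, its density satisfies

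$$\frac d\nu\ge\frac{p}{1+p(k+1)/d}\ge\frac{r}{r+1}\,p .$$

If $M\le r^3$, use $k=M$ and $q=1$. If $M>r^3$, use $k=r^2$ and $q=\lceil M/r^2\rceil\le(1+1/r)M/r^2$. In the latter case $p\ge1/(r+1)$, so $d/(q\nu)\ge(\frac r{r+1})^3\frac rM$. In both cases Lemma 6 gives

$$\mathcal E(D,M)\ge\Big(\frac r{r+1}\Big)^3(1-e^{-r/M})\ge\Big(\frac r{r+1}\Big)^3\frac rL\,(1-e^{-L/M}).$$

This proves (13). □

When $D\to\infty$ and $M/\ln D\to\infty$, formula (13) becomes $(1+o(1))\ln D/M$. The coefficient of $\ln D$ in (2) is therefore optimal.

## 4. Application to robust vector field learning

### 4.1. A guarantee for sparse vector field consensus

Vector field consensus [22] models inliers by Gaussian noise of variance $\sigma^2$ and outliers by a uniform density $1/a$. The inlier proportion is $\gamma\in(0,1]$. Each M-step of its EM algorithm minimizes

$$\sum_np_n\|y_n-f(x_n)\|^2+\lambda\sigma^2\|f\|_{\mathcal H}^2,\qquad 0\le p_n\le1 .$$

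This functional is admissible. With the centers of Theorem 1(i), the bound (12) therefore holds at every iteration, with $\lambda\sigma^2$ in place of $\lambda$. The dependence of $p_n$ and $\sigma$ on the centers causes no difficulty, because the bound is uniform in both.

The theorem also covers the nonconvex objective itself. For fixed $\sigma$ and $\gamma$, the negative log posterior multiplied by $2\sigma^2$ equals, up to an additive constant,

$$\sum_n\varphi\big(\|y_n-f(x_n)\|^2\big)+\lambda\sigma^2\|f\|_{\mathcal H}^2,\qquad \varphi(u)=-2\sigma^2\ln\frac{e^{-u/(2\sigma^2)}+b}{1+b},\tag{14}$$

where $b=(1-\gamma)(2\pi\sigma^2)^{D/2}/(\gamma a)$. Here $\varphi(0)=0$, and $\varphi'$ is nonincreasing with values in $(0,1]$. Hence $\varphi(u)\ge u\varphi'(u)$, and for $v>0$,

$$0\le\frac{d}{dv}\sqrt{\varphi(v^2)}=\frac{v\varphi'(v^2)}{\sqrt{\varphi(v^2)}}\le\sqrt{\varphi'(v^2)}\le1 .$$

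So (14) is admissible, and (12) compares its global minima over $\mathcal H_Z$ and $\mathcal H$. We do not claim that EM finds either minimum.

### 4.2. Implementation details

The proof of (8) is the following procedure.

**Algorithm 1.** Two-stage selection.

*Input:* operators $B_n$, weights $\pi_n$, and numbers $\Delta$ and $\tau$.
*Output:* an index set $J$ satisfying (8).

1. Compute $\beta$ from (9), with $\beta=0$ if $\Delta=1$. Compute the grid (10), and set $J=\emptyset$.
2. For $j=1,\dots,\lceil\beta\rceil$, add to $J$ an index minimizing $\operatorname{tr}[A_{J+n}e^{jA_{J+n}}]$.
3. For $j=1,\dots,m$, add to $J$ an index minimizing $\Psi(J+n,t_j)$.

For a budget of $M$ centers, run the algorithm on $q=\lfloor\ln\ell\rfloor+3$ copies with $\tau=qM/\ell$, and keep the smallest $J_i$. By (11), it has at most $M$ elements and $\|A_{J_i}\|<\ell/M$.

*Computational complexity.* The procedure takes polynomially many operations in $N$, $D$ and $M$, if spectral decompositions and the scalar computations in step 1 are treated as exact.

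The dependence on $N$ can be removed. Put $B_n=T_n/s_\Gamma^2$ and $A=T/(Ns_\Gamma^2)$. Draw a pool of $DM^2$ indices independently and uniformly, and let $\hat A$ be the average of their operators. Since $\operatorname{tr}B_n^2\le D$, independence gives $\mathbb E\operatorname{tr}[(A-\hat A)^2]\le1/M^2$. Hence $\mathbb E\|A-\hat A\|\le1/M$.

Run the procedure on the pool alone, with $\Delta=D$. The resulting set has $\mu(Z)/(Ns_\Gamma^2)\le\ell(D)/M+\|A-\hat A\|$, so

$$\mathbb E\,\mu(Z)\le\frac{3+\ln D}{M}\,Ns_\Gamma^2 .$$

Selection now costs a polynomial in $D$ and $M$ only, and SparseVFC remains linear in $N$.

*Relation to random sampling.* For $M$ uniform draws, Lemma 4(ii) gives $\mu(Z)\le Ns_\Gamma^2\ln(eDM/\delta)/M$ with probability at least $1-\delta$. The term $\ln M$ is necessary for this method. Take a scalar Gram matrix with $\lceil2M/\ln M\rceil$ equal diagonal blocks of ones. By the coupon collector theorem, $M$ draws miss a block with probability tending to one as $M\to\infty$. The residual is then of order $N\ln M/M$, whereas Theorem 1 gives $N/(M+1)$.

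## 5. Conclusion

One set of $M$ centers, chosen from the kernel and the positions alone, has relative excess risk at most $(2+\ln D)Ns_\Gamma^2/(\lambda(M+1))$ for every admissible vector field learning problem. The leading term is optimal, and formula (13) gives the minimax error asymptotically for every number of centers.

Two questions remain open. For large $M$, our upper and lower bounds on $M\,\mathcal E(D,M)$ differ by an additive $O(\ln\ln D)$. We also do not know the exact constants for $D=2$ and $D=3$.

## Appendix A. Sparse approximation with bases adapted to the outputs

Let $G=\{\Gamma_{x_n}v:n\le N,\ \|v\|\le1\}$, and let $\|\cdot\|_G$ be the gauge of its closed convex hull. The constant in (1) is $\alpha=s_\Gamma^2\|f^o\|_G^2-\|f^o\|_{\mathcal H}^2$. The Maurey–Jones–Barron theorem, as formulated in [3], gives for every $m\ge1$ a set $Z\subseteq X$ of at most $m$ points with $\|f^o-P_Zf^o\|_{\mathcal H}^2\le\alpha/m$.

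A bound that vanishes with $\alpha$ cannot hold for all outputs when the centers are fixed. For example, let $D=1$, $s_\Gamma=1$ and $K=I$, and let the only nonzero output sit at an input outside $Z\subset X$. Then $\alpha=0$, but the excess risk is positive. This is why (2) is stated in terms of $\Phi(f^o)$.

For adapted centers, the standard orthogonal greedy step [23] gives the following elementary complement. It sharpens (1) with the same $\alpha$, and it shows that the factor $\ln D$ comes only from fixing the centers in advance.

**Proposition 2.** *Fix a weighted squared loss with $0\le p_n\le1$. For integers $M_1\ge0$ and $M_2\ge1$, some set of at most $M_1+M_2$ inputs satisfies*

$$\Phi(f^s)-\Phi(f^o)\le\Big(\lambda+\frac{Ns_\Gamma^2}{M_1+1}\Big)\frac{\alpha}{M_2}.\tag{15}$$

*Also, for every $M\ge1$, some set of at most $M$ inputs satisfies $\Phi(f^s)-\Phi(f^o)\le2Ns_\Gamma^2\,\Phi(f^o)/(\lambda M)$.*

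**Proof.** Start with the Maurey–Jones–Barron set $Z_0$ for $m=M_2$. Given $Z_j$, put $g_j=f^o-P_{Z_j}f^o$, and form $Z_{j+1}$ by adding an input $x$ that maximizes $\|g_j(x)\|$. Then

$$\|g_{j+1}\|_{\mathcal H}^2\le\|g_j-s_\Gamma^{-2}\Gamma_xg_j(x)\|_{\mathcal H}^2\le\|g_j\|_{\mathcal H}^2-\frac{\langle g_j,Tg_j\rangle}{Ns_\Gamma^2}.$$

Summing over $j=0,\dots,M_1$ shows that some $j\le M_1$ has $\langle g_j,Tg_j\rangle\le Ns_\Gamma^2\|g_0\|_{\mathcal H}^2/(M_1+1)$. Since $\Phi$ is quadratic with minimizer $f^o$,

$$\Phi(f^o-g_j)-\Phi(f^o)=\sum_np_n\|g_j(x_n)\|^2+\lambda\|g_j\|_{\mathcal H}^2\le\Big(\lambda+\frac{Ns_\Gamma^2}{M_1+1}\Big)\|g_0\|_{\mathcal H}^2.\tag{16}$$

This proves (15).

For the second claim, take $M_1=\lfloor M/2\rfloor$, $M_2=\lceil M/2\rceil$ and $u=2Ns_\Gamma^2/M$. Stationarity gives $f^o=\sum_n\Gamma_{x_n}c_n$ with $\lambda c_n=p_n(y_n-f^o(x_n))$. Since $\|f^o\|_G\le\sum_n\|c_n\|$, we have $\alpha\le Ns_\Gamma^2\sum_n\|c_n\|^2$. Hence $\|g_0\|_{\mathcal H}^2\le u\sum_n\|c_n\|^2$. Using also $\|g_0\|_{\mathcal H}\le\|f^o\|_{\mathcal H}$, we get

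$$\Phi(f^o)\ge\lambda^2\sum_n\|c_n\|^2+\lambda\|f^o\|_{\mathcal H}^2\ge\frac\lambda u(\lambda+u)\|g_0\|_{\mathcal H}^2 .$$

The right side of (16) is at most $(\lambda+u)\|g_0\|_{\mathcal H}^2$, and the claim follows. □

With $M_1=0$, the bound (15) is the first term of (1) alone. An equal split gives $(\lambda+2Ns_\Gamma^2/M)\,2\alpha/M$.
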